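# Counting Frequent Itemsets Takes Fewer Samples than Mining Them

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sampling estimator approximates the number of frequent itemsets in a database by their number in a random sample. Jin, McCallen, Breitbart, Fuhry and Wang proved that it is consistent when no itemset has support exactly equal to the threshold. If all supports are at least $\epsilon$ away from the threshold and transactions have at most $\ell$ items, the best known worst-case sample size is $O(\ell/\epsilon^2)$. We prove that $O(\sqrt\ell\log^{3/2}\ell/\epsilon^2)$ transactions already give a small relative error. For small $\epsilon$, every estimator needs $\Omega(\sqrt\ell/\epsilon^2)$ transactions, and finding the frequent itemsets themselves needs $\Omega(\ell/\epsilon^2)$. We also improve the known bound for databases with no such gap, and we determine up to a constant factor the sample size needed at almost all thresholds.

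## 1. INTRODUCTION

Let $D$ be a database of transactions, each a set of at most $\ell$ items from a finite set $I$. The support of an itemset is the fraction of transactions that contain it. The itemset is frequent if its support is at least a threshold $\alpha$. The number $Z$ of frequent itemsets tells a user how large the output of a mining task will be.

Jin et al. [7] studied the *sampling estimator* $\hat Z$, the number of frequent itemsets in a sample of $n$ transactions. Let $Z_\alpha$ count the itemsets of support exactly $\alpha$, and let $Z'=Z-Z_\alpha/2$. Their Theorems 1–3 state that, as $n\to\infty$, the mean of $\hat Z$ tends to $Z'$, the estimator is consistent if $Z_\alpha=0$, and in general it ends up within $Z_\alpha/2$ of $Z'$. These theorems give no sample size.

Sample sizes do follow from work on mining by sampling [3, 15]. That work controls all itemsets simultaneously, and its worst-case bounds are linear in $\ell$. We therefore ask: *is an accurate count available from a sample too small to identify the frequent itemsets?* We show that it is, with no change to the estimator. For fixed $\alpha$, our contributions are the following.

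**Sampling Estimator:** If no support lies within $\epsilon$ of $\alpha$, then $O(\sqrt\ell\log^{3/2}\ell/\epsilon^2)$ transactions give any fixed relative error, in place of $O(\ell/\epsilon^2)$. The theorem also covers ties at $\alpha$. For an arbitrary database, with a tolerance $\epsilon$ on the threshold, the sample size is
$$O\left(\frac1{\epsilon^2}\left(\sqrt\ell\log^{3/2}\ell+\ell\,\frac{(\log\log(1/\epsilon))^3}{\log(1/\epsilon)}\right)\right).$$
This is $o(\ell/\epsilon^2)$ whenever $\ell\to\infty$ and $\epsilon\to0$.

**Lower Bounds:** For $\epsilon\le c/\ell$, no estimator can use fewer than $c\sqrt\ell/\epsilon^2$ transactions, even if it may err by a factor $2^{c\sqrt\ell}$. For $\epsilon\le c/\ell^2$, exact counting, and hence mining, needs $c\ell/\epsilon^2$ transactions under the same gap assumption.

**Almost All Thresholds:** For every database, $O(\ell^2/(\beta\eta)^2)$ transactions give $E|\hat Z-Z|\le\eta Z$ outside a set of thresholds of measure $\beta$. This needs neither a gap nor a tolerance, and it is optimal among all estimators. Controlling all supports simultaneously would give $\ell^3$ in place of $\ell^2$.

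## 2. SAMPLING ESTIMATOR

Let $T$ be a random transaction of $D$, and let $f_A=Pr(A\subseteq T)$. Let $\hat f_A$ be the support of $A$ in $n$ transactions drawn with replacement. We say that $A$ is *reported* if $\hat f_A\ge\alpha$, so $\hat Z$ counts the reported itemsets. Write
$$Z(x)=|\{A:f_A\ge x\}|,\qquad \overline Z(x)=|\{A:f_A>x\}|,\qquad Z=Z(\alpha).$$
All counts include the empty itemset.

For the empirical frequency $\hat p$ of an event of probability $p$, we use the Chernoff bounds
$$Pr(\hat p\ge p+s)\le e^{-ns^2/(2(p+s))},\qquad Pr(\hat p\le p-s)\le e^{-ns^2/(2p)}.\tag{1}$$
We also need a version proportional to the support.

LEMMA 1. *If $f_A<\alpha$ and $n\alpha\ge1$, then*
$$Pr(\hat f_A\ge\alpha)\le\frac{5f_A}{\alpha}\,e^{-n(\alpha-f_A)^2/(2\alpha)}.$$

**Proof:** Put $x=f_A/\alpha$. The multiplicative Chernoff bound is $(xe^{1-x})^{n\alpha}$. Bound one factor by $ex$, and apply $xe^{1-x}\le e^{-(1-x)^2/2}$ to the remaining power $n\alpha-1$. Finally, $e^{3/2}<5$. □

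### 2.1 Finite-sample behavior of $\hat Z$

DEFINITION 1. *An estimate $\hat Z$ is* $(\epsilon,\eta)$-accurate *if*
$$(1-\eta)\,Z(\alpha+\epsilon)\le\hat Z\le(1+\eta)\,\overline Z(\alpha-\epsilon).$$
*The database has* lower gap $\epsilon$ *if no support lies in $(\alpha-\epsilon,\alpha)$. It has* gap $\epsilon$ *if no support lies in $(\alpha-\epsilon,\alpha+\epsilon)$.*

THEOREM 1. *Let $0<\alpha\le1$, $0<\epsilon\le\alpha/4$ and $0<\eta,\delta<1$. Let*
$$\lambda\ge\max\left\{5\sqrt\ell\,\ln^{3/2}\frac{2\ell}\alpha,\ \ln\frac{15}{\alpha\eta\delta}\right\},\qquad n\ge\frac{40\alpha\lambda}{\epsilon^2}.$$
*Then $\hat Z$ is $(\epsilon,\eta)$-accurate with probability at least $1-\delta$ in each of the following cases:*

*(a) $D$ has lower gap $\epsilon$;*

*(b) $D$ is arbitrary and $\lambda\ge6\ell\ln^3(2H/\alpha)/H$, where $H=\ln(1/\epsilon)$.*

For every database there is an $\epsilon>0$ such that no support other than $\alpha$ lies in $(\alpha-\epsilon,\alpha+\epsilon)$. Part (a) then gives
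$$Pr\big(|\hat Z-Z'|\le Z_\alpha/2+\eta Z\big)\ge1-\delta.$$
Thus it contains Theorems 2 and 3 of [7].

The proof allows infrequent itemsets to be reported. Those that become nearly frequent after a few deletions are charged to the resulting subsets, and they add little to the count. Each of the others is controlled by one of its small subsets, so a much smaller union bound excludes them all.

We keep the hypotheses of Theorem 1 for the rest of this section. Call $A$ *light* if $0<f_A\le\alpha-\epsilon$, and define its *depth* $L\ge1$ by $f_A=\alpha-L\epsilon$. Itemsets of support zero are never reported. For light $A$, Lemma 1 gives
$$Pr(A\text{ is reported})\le(5f_A/\alpha)\,e^{-20\lambda L^2}.\tag{2}$$

Put $\kappa=\ell/\lambda$. The case $\kappa<10$ is easy and is treated at the end, so assume $\kappa\ge10$ until then. Define
$$r=\frac{\lambda}{\ln\kappa}=\frac{\ell}{\kappa\ln\kappa},\qquad v=\frac\alpha\kappa,\qquad k=2\kappa\ln\kappa\,\ln\frac2v.$$
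The hypotheses imply $\kappa\le\ell$ and $25\kappa^2\ln^3(2\ell/\alpha)\le\ell$. Hence
$$r\ge10k.\tag{3}$$
Since transactions have at most $\ell$ items,
$$\sum_Af_A\le2^\ell,\qquad\sum_Af_A\,\kappa^{-|A|}=E\big[(1+1/\kappa)^{|T|}\big]\le e^\lambda.\tag{4}$$

### 2.2 Bounding the overestimate

DEFINITION 2. *A light itemset $A$ of depth $L$ is* fragile *if some $R\subseteq A$ with $|R|\le rL^2$ satisfies $f_{A\setminus R}>\alpha-\epsilon$. Otherwise it is* rigid. *An* anchor *of a light itemset $A$ is a subset $G$ with $|G|\le r$ such that $G$ is light or $f_G\le f_A+v$.*

LEMMA 2. *The expected number of reported fragile itemsets is at most $(5/\alpha)e^{-18\lambda}\,\overline Z(\alpha-\epsilon)$.*

**Proof:** For each fragile $A$, fix a set $R$ as in the definition and put $B=A\setminus R$. We have $f_A\le f_R$ and $\lambda L^2\ge|R|\ln\kappa$. So (2) is at most $(5/\alpha)e^{-19\lambda}f_R\,\kappa^{-|R|}$. The pair $(B,R)$ determines $A$, and $B$ has at most $\overline Z(\alpha-\epsilon)$ possible values. Sum over $R$ using (4). □

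LEMMA 3. *The probability that some light itemset with an anchor is reported is at most $(9/\alpha)e^{-2\lambda}$.*

**Proof:** Fix one anchor for each such itemset. By (4),
$$\sum_{|G|\le r}f_G\le\kappa^re^\lambda=e^{2\lambda}.$$
Consider three bad events.

1. *Some light anchor is reported.* By (2), this has probability at most $(5/\alpha)e^{-18\lambda}$.

2. *Some anchor $G$ that is not light has $\hat f_G\ge f_G+\epsilon/2$.* Such anchors satisfy $\alpha/2\le f_G\le\alpha-\epsilon+v$, so there are at most $(2/\alpha)e^{2\lambda}$ of them. Since $f_G+\epsilon/2\le1.1\alpha$, the probability for each is at most $e^{-4\lambda}$ by (1).

3. *Some $A$ whose anchor $G$ is not light has $\hat f_G-\hat f_A\le f_G-f_A-\epsilon/2$.* Such itemsets have $f_A\ge\alpha-\epsilon-v\ge\alpha/2$, so there are at most $2^{\ell+1}/\alpha$ of them. The difference $\hat f_G-\hat f_A$ is the empirical frequency of the event $\{G\subseteq T,\ A\not\subseteq T\}$, whose probability is at most $v$. By (1), the probability for each is at most $e^{-n\epsilon^2/(8v)}\le e^{-5\ell}$.

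As $\ell\ge\lambda$, the total is at most $(9/\alpha)e^{-2\lambda}$. Suppose that no bad event occurs, and let $G$ be the anchor of $A$. If $G$ is light, then $\hat f_A\le\hat f_G<\alpha$. Otherwise $\hat f_A=\hat f_G-(\hat f_G-\hat f_A)<f_A+\epsilon\le\alpha$. □

### 2.3 The structure of rigid itemsets

LEMMA 4. *In either case of Theorem 1, every rigid itemset has an anchor.*

**Proof:** Let $A$ be rigid with depth $L$. Deleting all of $A$ gives support 1, so $rL^2<|A|\le\ell$. In particular, $L<\kappa$.

We first deal with transactions that miss many items of $A$. Form $G$ from $\lfloor r\rfloor\ge r/2$ independent uniform draws from $A$. A transaction that misses at least $sk$ items of $A$ contains $G$ with probability at most $e^{-skr/(2\ell)}=(v/2)^s$. By averaging, for each $s\ge1$ there is $G\subseteq A$ with $|G|\le r$ and
$$Pr(G\subseteq T,\ |A\setminus T|\ge sk)\le(v/2)^s.\tag{5}$$
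Put $w=Pr(1\le|A\setminus T|\le k)$. For $s=1$, this set satisfies $f_G-f_A\le w+v/2$. Therefore $A$ has an anchor whenever $w\le v/2$.

*Case (a).* For $G\subseteq A$, let $h(G)=Pr(G\subseteq T,\ |A\setminus T|\ge r/2)$. We claim that
$$f_G\ge\alpha\quad\Longrightarrow\quad h(G)\ge\epsilon/2.\tag{6}$$

Extend $G$ to a set $M$ that is maximal among the frequent subsets of $A$. Write $f_M=\alpha+a$ and $R=A\setminus M$. Rigidity gives $|R|>rL^2$. For each $x\in R$, maximality and the lower gap give $f_{M\cup\{x\}}\le\alpha-\epsilon$. Thus
$$E\big[\,|A\setminus T|\cdot\mathbf 1_{M\subseteq T}\big]=\sum_{x\in R}(f_M-f_{M\cup\{x\}})\ge|R|(a+\epsilon).$$
The variable inside the expectation is nonzero with probability $a+L\epsilon\le L(a+\epsilon)$. Its values below $|R|/(2L)$ therefore contribute at most $|R|(a+\epsilon)/2$. It never exceeds $|R|$, so it is at least $|R|/(2L)$ with probability at least $(a+\epsilon)/2$. Since $|R|/(2L)>r/2$ and $G\subseteq M$, this proves (6).

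Suppose first that $\epsilon>2(v/2)^5$. Take $G$ from (5) with $s=5$. By (3), $h(G)<\epsilon/2$, so $G$ is infrequent by (6). The lower gap makes $G$ light, and hence an anchor.

Suppose now that $\epsilon\le2(v/2)^5$. Every $G\subseteq A$ satisfies
$$f_G-f_A\le\kappa\epsilon+2h(G)/\epsilon.\tag{7}$$
Indeed, the left side is below $L\epsilon$ if $G$ is infrequent, and the right side is at least 1 otherwise, by (6). Form $G$ by deleting each item of $A$ independently with probability $\gamma=\epsilon^{1/(2k)}$. A fixed transaction $T$ contains $G$ with probability $\gamma^{|A\setminus T|}$. Consequently
$$E(f_G-f_A)\ge w\gamma^k=w\sqrt\epsilon,\qquad E\,h(G)\le\gamma^{r/2}\le\epsilon^2.$$
Taking expectations in (7) gives
$$w\le(\kappa+2)\sqrt\epsilon\le\sqrt2\,(\kappa+2)(v/2)^{5/2}\le v/2,$$
where the last step uses $v\le1/\kappa$ and $\kappa\ge10$.

*Case (b).* Here $\kappa\le H/(6\ln^3(2H/\alpha))\le H$. It follows that $3k\ln\kappa\le H$, that is, $\epsilon\le\kappa^{-3k}$.

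Choose $R\subseteq A$ uniformly among the subsets of size $\lfloor r\rfloor$. It contains any fixed subset of $A$ of size at most $k$ with probability at least
$$\left(\frac{r-k}{\ell}\right)^k\ge(2\kappa\ln\kappa)^{-k}\ge\kappa^{-2k}.$$
Applying this to the sets $A\setminus T$ gives $E(f_{A\setminus R}-f_A)\ge w\kappa^{-2k}$. Rigidity gives $f_{A\setminus R}-f_A\le\kappa\epsilon$ for every choice of $R$. Hence $w\le\kappa^{1-k}$. Since $\kappa^k\ge e^k\ge(2/v)^2$ and $\kappa\le2/v$, we get $w\le v/2$. □

**Proof of Theorem 1:** By (1), an itemset of support at least $\alpha+\epsilon$ goes unreported with probability at most $e^{-n\epsilon^2/(2(\alpha+\epsilon))}\le e^{-16\lambda}$. By Markov's inequality, the lower inequality in Definition 1 fails with probability at most $e^{-16\lambda}/\eta$.

The upper inequality holds if at most $\eta\overline Z(\alpha-\epsilon)$ light itemsets are reported. If $\kappa<10$, then by (2) and (4) the probability of reporting any is at most $(5/\alpha)2^\ell e^{-20\lambda}\le(5/\alpha)e^{-10\lambda}$. If $\kappa\ge10$, Markov's inequality and Lemma 2 handle the fragile itemsets, while Lemmas 3 and 4 exclude the rigid ones. In both cases the total failure probability is at most $15e^{-2\lambda}/(\alpha\eta)\le\delta$. □

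## 3. LOWER BOUNDS FOR ALL ESTIMATORS

An estimator is now any randomized function of the sample and the parameters. We describe databases by weighted transactions. All parameters in the constructions are taken rational, so the weights can be realized by repeating transactions. Equal transactions listed separately carry distinct labels. We let the estimator see these labels, which can only help it.

We use the standard second moment method for mixtures [6] in the following form.

LEMMA 5. *Let $P_0$ be a distribution on a finite set, and let the distributions $P_y$ be absolutely continuous with respect to it. Let $y,y'$ be independent, identically distributed indices. Suppose that*
$$\sum_t\frac{P_y(t)P_{y'}(t)}{P_0(t)}\le1+\frac{bW^2}{m^2},$$
*where $W$ is a sum of at most $m$ independent uniform signs. A test that distinguishes $P_0$ from every $P_y$ with success probability $2/3$ needs more than $m/(4b)$ samples.*

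**Proof:** Let $n\le m/(4b)$, and let $g$ be an independent standard normal variable. The $\chi^2$ divergence of $E_yP_y^n$ from $P_0^n$ satisfies
$$1+\chi^2\le Ee^{W^2/(4m)}=Ee^{gW/\sqrt{2m}}\le Ee^{g^2/4}=\sqrt2.$$
The total variation distance is thus at most $\frac12\sqrt{\sqrt2-1}<\frac13$. □

Both constructions below split the items into $m$ equal blocks. For an itemset $A$, let $x\in\{0,1\}^m$ indicate the blocks that $A$ does *not* meet, and let $p=\sum_ix_i/m$. Any unassigned weight goes to the empty transaction.

### 3.1 The Simple Case

Without a gap, a term linear in $\ell$ cannot be avoided.

THEOREM 2. *Let $\alpha\le1/2$, $\epsilon\le\alpha/9$ and $\ell\ge40$. An estimator that is $(\epsilon,1/3)$-accurate with probability $2/3$ on every database needs $\Omega(\ell/\epsilon)$ transactions.*

**Proof:** Take $m=2\lfloor\ell/40\rfloor$ blocks of 20 items. For uniform $y\in\{\pm1\}^{m/2}$, put $\sigma=(y,-y)$. Give the full transaction weight $\alpha-7\epsilon$. For each $(i,j)\in[m]^2$, give the transaction omitting blocks $i$ and $j$ weight $16\epsilon(1+\sigma_i\sigma_j)/m^2$. This defines $P_y$, and $\sigma=0$ defines $P_0$. For nonempty $A$,
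$$f_A=\alpha-7\epsilon+16\epsilon\big(p^2+\langle\sigma,x\rangle^2/m^2\big).$$

Under $P_y$, the itemsets whose $x$ indicates the positive entries of $\sigma$ have support $\alpha+\epsilon$. There are $(2^{20}-1)^{m/2}\ge2^{9.9m}$ of them. Under $P_0$, support above $\alpha-\epsilon$ requires $p>0.61$, so $\overline Z(\alpha-\epsilon)\le2^m2^{7.8m}$. An accurate estimator therefore distinguishes $P_0$ from $P_y$. Lemma 5 applies with $W=\langle y,y'\rangle$ and $b=64\epsilon$. □

### 3.2 Databases with a Gap

To keep a gap, we must move a few supports across the threshold without moving any close to it. An error-correcting code provides this separation.

THEOREM 3. *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\ell$ and all $\alpha\le1/2$. Consider estimators that succeed with probability $2/3$ on every database with gap $\epsilon$.*

*(a) If $\epsilon\le c\alpha/\ell$, estimating $Z$ within a factor $2^{c\sqrt\ell}$ needs $n\ge c\alpha\sqrt\ell/\epsilon^2$.*

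*(b) If $\epsilon\le c\alpha/\ell^2$, finding $Z$ exactly needs $n\ge c\alpha\ell/\epsilon^2$.*

**Proof:** We use Gallager's theorem [4]. There is a rational $\rho\in(0,1/2]$ such that, for all large $N$ divisible by 6, some binary $(N/2)\times N$ matrix with six ones per row and three per column has a kernel over $\mathbb F_2$ of minimum distance at least $\rho N$. This code has dimension at least $N/2$. Fix a set $J$ of $N/2$ coordinates on which a uniformly random codeword is uniform.

*Step 1: a penalty function.* Take $N$ code bits $u_i$ and three slack bits $z_{e1},z_{e2},z_{e3}$ for each row $e$. Give each of these bits $\xi$ a partner bit $\bar\xi$. The resulting $m=5N$ bits are the coordinates of $x$. Define
$$Q(x)=\sum_e\Big(\sum_{i\in e}u_i-2(z_{e1}+z_{e2}+z_{e3})\Big)^2+\sum_\xi(\xi+\bar\xi-1)^2.$$
Then $Q$ takes integer values in $[0,5m]$. If $Q(x)=0$, then $p=1/2$ and $u$ is a codeword. Every codeword extends to a zero of $Q$. Using $x_i^2=x_i$, we can write $Q(x)=m/2+\sum_{i,j}q_{ij}x_ix_j$ with $|q_{ij}|\le4$.

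*Step 2: the databases.* For a codeword $y$, let $\tau\in\{0,\pm1\}^m$ equal $2y_i-1$ at $u_i$, its negative at $\bar u_i$, and zero elsewhere. Let $\sigma$ agree with $\tau$ at $u_i,\bar u_i$ for $i\in J$ and vanish elsewhere. Put $a=\alpha/8$ and $\theta=500\epsilon/(a\rho)$, and assume
$$502\,\epsilon/\rho\le a/(10m^2).\tag{8}$$
The database $P_y$ contains:

- for each $(i,j)\in[m]^2$, the transaction omitting blocks $i,j$, with weight $a(1-q_{ij}/10)/m^2$;
- for each $(i,j,l)\in[m]^3$, the transaction omitting blocks $i,j,l$, with weight $a(1+\theta\sigma_i\sigma_j\tau_l)/m^3$;
- the full transaction, with weight $\alpha-(1/\rho-1)\epsilon-a(3/8+1/(20m))$.

These weights are nonnegative and sum to at most 1. Replacing $\sigma$ by zero defines $P_0$. For nonempty $A$,
$$f_A=\alpha+\epsilon-\frac\epsilon\rho\big(1-\varphi(x)\big)+a\Psi(x),$$
where
$$\varphi(x)=\frac{500\langle\sigma,x\rangle^2\langle\tau,x\rangle}{m^3},\qquad\Psi(x)=p^2+p^3-\frac38-\frac{Q(x)}{10m^2}.$$

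*Step 3: the gap.* Since $|\varphi|\le500$, we have $|f_A-\alpha-a\Psi(x)|\le501\epsilon/\rho$. There are three cases.

- If $p>1/2$, then $p\ge1/2+1/m$ and $\Psi\ge1/(2m)$. By (8), $f_A\ge\alpha+\epsilon$.
- If $p\le1/2$ and $Q(x)\ne0$, then $\Psi\le-1/(10m^2)$. By (8), $f_A\le\alpha-\epsilon$.
- If $Q(x)=0$, then $\Psi=0$. Under $P_y$ we have $\langle\tau,x\rangle=N-2\,\mathrm{dist}(u,y)$ and $|\langle\sigma,x\rangle|\le N/2$. If $u=y$, then $\varphi=1$ and $f_A=\alpha+\epsilon$. For every other codeword, and also under $P_0$, we have $\varphi\le1-2\rho$ and $f_A\le\alpha-\epsilon$.

Thus all these databases have gap $\epsilon$.

*Step 4: the counts.* Let the blocks have size $s$, and let $Z_0$ and $Z_y$ be the counts under $P_0$ and $P_y$. By Step 3,
$$Z_0\le2^m(2^s-1)^{m/2-1},\qquad Z_y\ge Z_0+(2^s-1)^{m/2}.$$
For (a), take $s=3m$ with $m$ as large as possible subject to $3m^2\le\ell$. Then $Z_y>2^mZ_0$. For (b), take $s=1$ with $m\le\ell$ as large as possible. Then $Z_y>Z_0$. In both cases, for small enough $c$, condition (8) holds and the estimator distinguishes $P_0$ from every $P_y$.

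*Step 5: the sample size.* Let $y,y'$ be independent uniform codewords. The entries of $\sigma$ sum to zero, so
$$\sum_t\frac{P_y(t)P_{y'}(t)}{P_0(t)}=1+a\theta^2\frac{\langle\sigma,\sigma'\rangle^2\langle\tau,\tau'\rangle}{m^3}\le1+\frac{4a\theta^2W^2}{m^2}.$$
Here $W=\langle\sigma,\sigma'\rangle/2$ is a sum of $|J|$ independent uniform signs. Lemma 5 gives $n>m/(16a\theta^2)=\Omega(\alpha m/\epsilon^2)$. □

## 4. ACCURACY AT ALMOST ALL THRESHOLDS

Jin et al. [7] observe that a user is unlikely to choose a threshold at which a tie occurs. They also attribute the bias of $\hat Z$ to the fast growth of the count just below the threshold. The next theorem makes both observations quantitative.

THEOREM 4. *Let $0<\alpha_0<1$, $0<\beta,\eta\le1$ and $V=\ell+\ln(2/\alpha_0)$. For every database there is a set $X$ of Lebesgue measure at most $\beta$ such that $E|\hat Z-Z|\le\eta Z$ for all $\alpha\in[\alpha_0,1]\setminus X$ and all*
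$$n\ge\max\left\{\frac{900V^2}{\beta^2\eta^2},\ \frac8{\alpha_0}\Big(V+\ln\frac5\eta\Big)\right\}.$$

**Proof:** Let $F(x)=\ln Z(x)$ on $[\alpha_0/2,1]$, extended by its endpoint values on both sides. It is nonincreasing. Since $\sum_Af_A\le2^\ell$, its values lie in $[0,V]$. Put $K=10V/\beta$, and call $\alpha$ exceptional if $F(\alpha-t)-F(\alpha+t)>Kt$ for some $t>0$.

By the Vitali covering lemma, there are disjoint intervals $[\alpha_i-t_i,\alpha_i+t_i]$ of this kind whose fivefold dilations cover all exceptional points. Let $X$ be the union of the dilations. Disjointness gives $K\sum_it_i\le V$, so $X$ has measure at most $\beta$.

Fix $\alpha\in[\alpha_0,1]\setminus X$. We bound the expected number of misclassified itemsets. Those of support 1 are never misclassified. By Lemma 1, those of support below $\alpha_0/2$ contribute at most $(5/\alpha_0)2^\ell e^{-n\alpha_0/8}\le\eta/2$.

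Among the remaining itemsets, the number with $|f_A-\alpha|<t$ is at most
$$e^{F(\alpha-t)}-e^{F(\alpha+t)}\le Z\,(e^{Kt}-1).$$
By Hoeffding's inequality, $A$ is misclassified with probability at most
$$e^{-2n(f_A-\alpha)^2}=\int_{|f_A-\alpha|}^\infty4nte^{-2nt^2}dt.$$
Summing and integrating by parts bounds their contribution by
$$Z\int_0^\infty Ke^{Kt-2nt^2}dt\le ZKe^{K^2/(8n)}\sqrt{\frac\pi{2n}}\le\frac{\eta Z}2,$$
since $n\ge9K^2/\eta^2$. As $Z\ge1$, the theorem follows. □

THEOREM 5. *Let $0<\beta\le1/24$ be rational and $2^{-\ell/2}\le\eta\le1/16$. Suppose that on every database an estimator has relative error at most $\eta$ with probability $2/3$, at all $\alpha\in[1/4,1]$ outside a set of measure $\beta$. Then $n=\Omega(\ell^2/(\beta\eta)^2)$.*

**Proof:** Choose an integer $d\ge0$ with $4\eta<2^{-d-1}\le8\eta$. Put $m=\ell-d\ge\ell/2$ and $M=m2^d\ge\ell/(32\eta)$. The items are $a_1,\dots,a_m$ and $b_0,\dots,b_{d-1}$.

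A base transaction contains a prefix of the $a$-items, which includes $a_i$ with probability $p_i=1-(i-1)/(2m)$. Independently, it omits at most one $b$-item, and it omits $b_j$ with probability $2^j/(2M)$.

Suppose the last $a$-item of $A$ is $a_i$, and put $u=\sum_{b_j\in A}2^j$. Then $A$ has base support $g_{iu}=p_i(1-u/(2M))$. These $M$ values decrease in the lexicographic order of $(i,u)$, in steps of at least $1/(4M)$. Each pair $(i,u)$ describes $2^{i-1}$ itemsets. All itemsets of larger base support, and the empty set, are among the $2^{i+d}$ itemsets that use no $a$-item after $a_i$.

Form two databases. Both give weight $1/2$ to the base distribution. The full transaction has weight $1/4$ in the first and $1/4+s$ in the second, where $s=3\beta/M\le1/(8M)$. The remaining weight is on the empty transaction.

For $\alpha\in(1/4+g_{iu}/2,\ 1/4+g_{iu}/2+s]$, the two counts differ by a factor of at least $1+2^{-d-1}>(1+\eta)/(1-\eta)$. These intervals are disjoint and have total length $3\beta$. At some threshold the estimator therefore succeeds on both databases and distinguishes them. Their Kullback–Leibler divergence is at most $8s^2$, so Pinsker's inequality gives $n\ge1/(36s^2)$. □

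## 5. RELATED WORK

Toivonen [16] analyzed mining from a sample. The closest predecessors of Theorem 1, besides [7], are two later bounds. Chakaravarthy, Pandit and Sabharwal [3] obtained $O(\alpha(\ell+\log(1/(\alpha\delta)))/\epsilon^2)$ in our notation, and our use of transaction length in (4) follows them. Riondato and Upfal [15] obtained $O((d+\log(1/\delta))/\epsilon^2)$, where $d$ is the VC dimension of the database. Their bound, like the Rademacher bounds of [14], can be smaller than ours on particular databases, but $d$ can equal $\ell$. Theorem 3(b) shows that no worst-case analysis that classifies every itemset correctly can reach the rate of Theorem 1. The lower bounds of Liberty et al. [12] concern the space needed to answer individual support queries.

Other counting methods read the whole database. Boley and Grosskreutz [1] prove hardness of approximation and give a Markov chain algorithm. Van Leeuwen and Ukkonen [11] adapt Knuth's tree size estimator. Kutzkov and Pagh [10] count frequent itemsets of a fixed size in a stream. Our results concern the number of transactions read and make no claim about running time.

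Replacing an itemset by a subset of nearly equal support is the idea behind free sets [2], and (5) is a standard net argument [5]. The instance in Theorem 2 is a planted bisection [13]. The covering step in Theorem 4 is the usual proof of the Hardy–Littlewood maximal inequality. Kong and Valiant [9] found a square-root separation between estimating and learning for linear models. Estimating a single quantity from fewer samples than learning requires is also familiar from the estimation of entropy [8].

## 6. CONCLUSIONS AND FUTURE WORK

Under the hypothesis that makes the sampling estimator consistent, its sample size grows only as $\sqrt\ell$, up to logarithms, and for small gaps no estimator does better. At almost all thresholds it is optimal up to a constant factor.

Two questions remain open. The first is whether the logarithmic factor in Theorem 1(a) can be removed. The second concerns databases without a gap. For fixed $\alpha\le1/2$, Theorem 1(b) matches Theorem 3(a) up to logarithmic factors once $\epsilon\le e^{-\sqrt\ell}$. For larger $\epsilon$, we do not know where the coefficient of $\ell$ lies between the $1/\epsilon$ of Theorem 2 and our upper bound.

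## 7. REFERENCES

[1] M. Boley and H. Grosskreutz. Approximating the number of frequent sets in dense data. *Knowledge and Information Systems*, 21(1):65–89, 2009.

[2] J.-F. Boulicaut, A. Bykowski, and C. Rigotti. Free-sets: a condensed representation of Boolean data for the approximation of frequency queries. *Data Mining and Knowledge Discovery*, 7(1), 2003.

[3] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. In *ICDT*, 2009.

[4] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[5] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[6] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[7] R. Jin, S. McCallen, Y. Breitbart, D. Fuhry, and D. Wang. Estimating the number of frequent itemsets in a large database. In *EDBT*, 2009.

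[8] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61(5), 2015.

[9] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[10] K. Kutzkov and R. Pagh. Consistent subset sampling. arXiv:1404.4693, 2014.

[11] M. van Leeuwen and A. Ukkonen. Fast estimation of the pattern frequency spectrum. In *ECML PKDD*, 2014.

[12] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

[13] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

[14] L. Pellegrina, C. Cousins, F. Vandin, and M. Riondato. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. In *KDD*, 2020.

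[15] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. In *ECML PKDD*, 2012. Extended version: arXiv:1111.6937.

[16] H. Toivonen. Sampling large databases for association rules. In *VLDB*, 1996.
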